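\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mM}{\boldsymbol{M}}
\newcommand{\mL}{\boldsymbol{\Lambda}}
\newcommand{\mPhi}{\boldsymbol{\Phi}}

\title{An Elementary Proof of Ergodicity for Repeated Decision-Making under Social Influence}
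\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the ergodicity theorem of Ravazzi, Breschi, Frasca, Dabbene and Tanelli for a Friedkin and Johnsen model with intermittent imitation and i.i.d.\ inputs. Suppose that inclinations and inputs lie in $[0,1]$, and that interactions of positive probability connect every agent to one who is sensitive to the inputs. Then the inclinations converge in distribution to their unique invariant law, and their time averages converge almost surely to its mean. Our proof compares the population with two extreme ones, fully opposed and fully in favor. Besides bounded convergence, it uses only the invertibility of one matrix and the strong law of large numbers for bounded i.i.d.\ variables. The same comparison covers the observed binary choices, provided that they are drawn afresh at each step. A short supplement extends the result on inclinations to unbounded inputs with finite variance.
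\end{abstract}

\section{Introduction}\label{sec:intro}
A commuter may cycle on Monday and drive on Tuesday, because the weather has changed or because she has talked to a colleague. Her inclination toward cycling never settles, and an observer sees only which vehicle she takes. Still, one expects the fraction of days on which she cycles to stabilize, and it is this fraction that a policymaker would like to raise.

Ravazzi, Breschi, Frasca, Dabbene and Tanelli \cite{source} describe this situation by a randomized version of the Friedkin and Johnsen model \cite{FJ}. Their main result \cite[Theorem~1]{source} establishes that the hidden inclinations are ergodic, and its companion \cite[Theorem~2]{source} transfers the property to the observed choices. Their design of nudging policies builds on these two facts. The first is obtained by invoking a general theorem on random affine dynamics \cite[Theorem~1]{RFTI}, which in turn relies on the theory of random matrix products and on an ergodic theorem.

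\paragraph*{Contribution} We prove the main theorem of \cite{source} from first principles, using the fact that every update preserves the order between opinion profiles. The proof consists of two observations. $(i)$ When the updates are composed backward, the trajectories issued from the lowest and the highest profile are monotone. The means of their limits solve the same nonsingular linear system, so these limits, being ordered, coincide. $(ii)$ Resetting the population to an extreme profile every $m$ steps bounds the true trajectory by a process made of i.i.d.\ blocks, to which the classical strong law applies.

No contraction estimate, spectral bound, martingale or ergodic theorem enters this argument. Since a choice is a monotone function of the inclination, it also proves the companion theorem. We make explicit two conventions without which the statements in \cite{source} would fail: an edge counts only if it is used with positive probability (Remark~\ref{rem:topology}), and choices are drawn afresh at each step (Remark~\ref{rem:fresh}). The policy design results of \cite{source} are outside our scope.

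\paragraph*{Outline} Section~\ref{sec:model} recalls the model and places our argument in the literature. Section~\ref{sec:analysis} contains the complete proofs of both theorems. Section~\ref{sec:unbounded} is a supplement on inputs that leave the unit interval, and Section~\ref{sec:conclusions} closes the paper.

\paragraph*{Notation and useful facts} Time $t$ ranges over the nonnegative integers. Vectors and matrices are in boldface, and $\zero$ and $\one$ are the vectors of all zeros and all ones. Inequalities, absolute values, and lower and upper limits of vectors are taken entrywise. The time average of a process $\{\vx(t)\}$ is
\[
\overline{\vx}(t)=\frac1t\sum_{\ell=0}^{t-1}\vx(\ell).
\]
We use the notion of ergodicity adopted in \cite{source,RFTI}.
\begin{definition}[Ergodicity]
A process $\{\vx(t)\}$ with limit in distribution $\vx_\infty$ is ergodic if $\overline{\vx}(t)\to\Exp[\vx_\infty]$ almost surely.
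\end{definition}
By the \emph{strong law} we mean the fact that the averages of bounded i.i.d.\ random vectors converge almost surely to their common mean.

\section{The model of repeated decisions}\label{sec:model}
A finite set $\V$ of agents interacts through a row-stochastic matrix $\mP$. Agent $v$ has a susceptibility $\lambda_v\in[0,1]$, and $\mL$ is the diagonal matrix of these numbers. As in \cite{source}, the hidden inclinations $\vx(t)$ and the external inputs $\veta(t)$ belong to the cube $\X=[0,1]^{\V}$. Without control, they are related by
\begin{equation}\label{eq:dyn}
\vx(t+1)=f_t(\vx(t)),\qquad f_t(\vz)=\mL\mP(t)\vz+(\mI-\mL)\veta(t),
\end{equation}
where $\mP(t)=\mP$ with probability $\alpha\in[0,1]$ and $\mP(t)=\mI$ otherwise. We write
\[
\overline{\mP}=\Exp[\mP(t)]=(1-\alpha)\mI+\alpha\mP,\qquad \mM=\mL\overline{\mP}.
\]

\begin{assumption}[Inputs]\label{ass:noise}
The pairs $(\mP(t),\veta(t))$ are i.i.d.\ over time and independent of $\vx(0)$. The mean of $\veta(t)$ is $\veta^0$.
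\end{assumption}
The initial condition is otherwise arbitrary. Independence across agents, which is assumed in \cite{source}, will not be needed.

At time $t$, agent $v$ accepts the target action, $y_v(t)=1$, with probability $x_v(t)$. To describe this draw, let $h(\vz,\vxi)$ be the vector whose entry $v$ is $1$ if $\xi_v<z_v$ and $0$ otherwise.

\begin{assumption}[Acceptance variables]\label{ass:Y}
We have $\vy(t)=h(\vx(t),\vxi(t))$, where each $\xi_v(t)$ is uniform on $[0,1]$, and the triples $(\mP(t),\veta(t),\vxi(t))$ are i.i.d.\ over time and independent of $\vx(0)$.
\end{assumption}

\begin{remark}[Fresh draws]\label{rem:fresh}
Assumption~\ref{ass:Y} covers choices that are independent Bernoulli variables given the inclinations, and it also allows dependence within a time step. In \cite{source}, only the identity $\mathbb{P}(y_v(t)=1\,|\,\vx(t))=x_v(t)$ is written out, and the freshness of the draws is tacit. Some such condition is indispensable. If $\vx(t)=\veta(t)=\frac12\one$ for all $t$, an agent who tosses a fair coin once and repeats the outcome forever satisfies the identity, but her time average is $0$ or $1$.
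\end{remark}

\subsection{Novelty and relation to prior works}
The proof behind \cite[Theorem~1]{source} has three stages. First, the topology of the network makes $\mM$ Schur stable. Second, in \cite{RFTI}, stability is turned into a negative Lyapunov exponent, so that a criterion of Diaconis and Freedman \cite[Theorem~2.1]{DF} gives convergence of the backward process. Third, the trajectory is compared with a stationary one, to which the ergodic theorem applies. A compact general treatment along these lines is given in \cite{GLR}, and the theory of \cite{DF} is also the tool used for a recent randomized Friedkin and Johnsen model in \cite{POFJ}. For gossip dynamics, a direct covariance computation appears in \cite{FRTI}, where it yields mean-square convergence, while \cite{XHFJ} relies on results on Markov chains and stochastic approximation. Finally, the proof of \cite[Theorem~2]{source} applies a Chernoff bound to the choices, although these are in general dependent over time. Section~\ref{sec:analysis} needs none of these steps.

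The devices that we use instead are classical. Reversing the order of composition is the basic idea surveyed in \cite{DF}, and its monotone form goes back to Loynes \cite{Loynes} and, with two extreme states, to Propp and Wilson \cite{PW}. M{\o}ller and Mengersen \cite{MM} bound the averages of a stationary chain by those of upper and lower processes for estimation purposes, which is the closest precedent for our second step. Cutting time into independent blocks is familiar from subadditive processes \cite{HW}, and general order-theoretic ergodic theorems are developed in \cite{KS}. Our contribution is to notice that, in this model, a comparison of means closes the gap between the two extremes, after which independent blocks handle inclinations and choices alike.

\section{Asymptotic analysis}\label{sec:analysis}
We say that $s$ is \emph{reachable} from $v$ if a path, possibly of length zero, leads from $v$ to $s$ along pairs $(u,w)$ with $\overline{P}_{uw}>0$.

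\begin{assumption}[Network topology]\label{ass:P}
From every agent, some agent $s$ with $\lambda_s<1$ is reachable.
\end{assumption}

\begin{remark}[On the topological condition]\label{rem:topology}
For $\alpha>0$ this is exactly \cite[Assumption~3]{source}. For $\alpha=0$ the network is never used, and the condition says that every $\lambda_v<1$. It cannot be weakened in either case. If it fails at $v$, then $x_v(t)$ stays at $0$ when $\vx(0)=\zero$ and at $1$ when $\vx(0)=\one$, so there is no common limit.
\end{remark}

The topology is used only in the following instance of the maximum principle.

\begin{lemma}[Equilibrium of the means]\label{lem:mean}
Under Assumption~\ref{ass:P}, the matrix $\mI-\mM$ is invertible. Hence the equation
\begin{equation}\label{eq:mean}
\vmu=\mM\vmu+(\mI-\mL)\veta^0
\end{equation}
has the unique solution $\vx^\star=(\mI-\mL\overline{\mP})^{-1}(\mI-\mL)\veta^0$.
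\end{lemma}
\begin{proof}
Suppose that $\vz=\mM\vz$ and $c=\max_v|z_v|>0$. Whenever $|z_v|=c$,
\[
c\le\lambda_v\sum_{w}\overline{P}_{vw}|z_w|\le c,
\]
which forces $\lambda_v=1$ and $|z_w|=c$ for all $w$ with $\overline{P}_{vw}>0$. By iteration, $\lambda_s=1$ for every $s$ reachable from $v$, contradicting Assumption~\ref{ass:P}.
\end{proof}

The maps $f_t$ are i.i.d.\ and continuous, and they send $\X$ into itself. Since $\mL\mP(t)$ has nonnegative entries, they are also \emph{monotone}: $\vz\le\vz'$ implies $f_t(\vz)\le f_t(\vz')$. Consider the backward compositions
\[
g_t=f_0\circ f_1\circ\dots\circ f_{t-1},
\]
with $g_0$ the identity. Reversing a finite i.i.d.\ sequence does not change its law, so
\begin{equation}\label{eq:reverse}
\vx(t)=f_{t-1}\circ\dots\circ f_0(\vx(0))\quad\text{has the same law as}\quad g_t(\vx(0)).
\end{equation}

\begin{proposition}[The extreme profiles meet]\label{prop:meet}
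Under Assumptions~\ref{ass:noise} and~\ref{ass:P}, there is a random vector $\vx_\infty$ such that, almost surely, $g_t(\vz)\to\vx_\infty$ for all $\vz\in\X$. Its law is invariant for \eqref{eq:dyn}, and $\Exp[\vx_\infty]=\vx^\star$.
\end{proposition}
\begin{proof}
Since $g_{t+1}(\zero)=g_t(f_t(\zero))\ge g_t(\zero)$, the sequence $g_t(\zero)$ increases to a limit $\vx^-\in\X$. Likewise, $g_t(\one)$ decreases to a limit $\vx^+\ge\vx^-$. By continuity of $f_0$,
\begin{equation}\label{eq:invariant}
\vx^-=f_0(\vx'),\qquad\text{where}\quad\vx'=\lim_{t\to\infty}f_1\circ\dots\circ f_t(\zero)
\end{equation}
has the law of $\vx^-$ and is independent of $f_0$. Thus the law of $\vx^-$ is invariant, and taking expectations in \eqref{eq:invariant} shows that $\Exp[\vx^-]$ solves \eqref{eq:mean}. The same holds for $\vx^+$, so $\Exp[\vx^-]=\Exp[\vx^+]=\vx^\star$ by Lemma~\ref{lem:mean}.

The vector $\vx^+-\vx^-$ is nonnegative and has mean zero, so it vanishes almost surely. We set $\vx_\infty=\vx^-$ and conclude from $g_t(\zero)\le g_t(\vz)\le g_t(\one)$.
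\end{proof}

We can now prove the main result, \cite[Theorem~1]{source}.

\begin{theorem}[Ergodicity of hidden inclinations]\label{thm:x}
Under Assumptions~\ref{ass:noise} and~\ref{ass:P}, for every initial condition in $\X$, the process \eqref{eq:dyn} has the following properties.
\begin{enumerate}
\item $\vx(t)$ converges in distribution to $\vx_\infty$, whose law is the only invariant one.
\item $\overline{\vx}(t)\to\Exp[\vx_\infty]$ almost surely.
\item $\Exp[\vx_\infty]=\vx^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
Convergence in distribution, invariance and item~3 follow from \eqref{eq:reverse} and Proposition~\ref{prop:meet}. If $\vx(0)$ is drawn from an invariant law, then every $\vx(t)$ has that law, which must therefore be the law of $\vx_\infty$.

For item~2, fix $m\ge1$ and run the same updates with a reset to $\zero$ every $m$ steps:
\[
\vz(t)=\begin{cases}\zero&\text{if $m$ divides $t$},\\ f_{t-1}(\vz(t-1))&\text{otherwise}.\end{cases}
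\]
By monotonicity and induction, $\vz(t)\le\vx(t)$ for all $t$. The block sums $\sum_{k=0}^{m-1}\vz(jm+k)$, $j\ge0$, are i.i.d., being the same function of disjoint groups of updates. For $k<m$, the vector $\vz(k)$ has the law of $g_k(\zero)$ by \eqref{eq:reverse}. An incomplete block contributes at most $m/t$ to each entry of $\overline{\vz}(t)$, so the strong law gives
\begin{equation}\label{eq:block}
\liminf_{t\to\infty}\overline{\vx}(t)\ \ge\ \lim_{t\to\infty}\overline{\vz}(t)=\frac1m\sum_{k=0}^{m-1}\Exp[g_k(\zero)]\qquad\text{almost surely}.
\end{equation}
By Proposition~\ref{prop:meet} and bounded convergence, $\Exp[g_k(\zero)]\to\vx^\star$. Letting $m\to\infty$ through the integers, we obtain $\liminf_t\overline{\vx}(t)\ge\vx^\star$ almost surely. Resetting to $\one$ instead of $\zero$ reverses the inequalities and gives $\limsup_t\overline{\vx}(t)\le\vx^\star$.
\end{proof}

The companion result, \cite[Theorem~2]{source}, follows from the same comparison.

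\begin{theorem}[Ergodicity of acceptance variables]\label{thm:y}
Under Assumptions~\ref{ass:noise}--\ref{ass:P}, for every initial condition in $\X$, the choices have the following properties.
\begin{enumerate}
\item $\vy(t)$ converges in distribution to a vector $\vy_\infty$ whose entry $v$ is, given $\vx_\infty$, Bernoulli with parameter $x_{\infty,v}$. In particular, $\Exp[\vy_\infty]=\vx^\star$.
\item $\overline{\vy}(t)\to\vx^\star$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\vxi$ be a copy of $\vxi(0)$ that is independent of all other variables, and set $\vy_\infty=h(\vx_\infty,\vxi)$. Since $\vxi(t)$ is independent of $\vx(t)$, the vector $\vy(t)$ has the law of $h(g_t(\vx(0)),\vxi)$. The latter tends to $\vy_\infty$ almost surely, because $\mathbb{P}(\xi_v=x_{\infty,v})=0$ for each $v$. This proves item~1.

For item~2, let $\vz(t)$ be the process reset to $\zero$. Then $h(\vz(t),\vxi(t))\le\vy(t)$. The left-hand side again has i.i.d.\ block sums, and its mean is $\Exp[\vz(t)]$ because $\vxi(t)$ is independent of $\vz(t)$. Hence the right-hand side of \eqref{eq:block} is also an almost sure lower bound for $\liminf_t\overline{\vy}(t)$. Resetting to $\one$ gives the corresponding upper bound, and we let $m\to\infty$.
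\end{proof}

\begin{remark}[Constant policies and mean-square ergodicity]
A constant control $\vu$ with $\veta(t)+\vu\in\X$ merely changes the law of the input. Both theorems then hold with $\veta^0+\vu$ in place of $\veta^0$. By bounded convergence, the time averages also converge in mean square.
\end{remark}

\section{Asymptotic behavior with unbounded inputs}\label{sec:unbounded}
The proofs for the model of \cite{source} are now complete. The simulations in that paper, however, use Gaussian disturbances, which leave the cube. To cover them too, we replace the extreme profiles with two standard tools: the series form of the backward process (see \cite{DF}) and a martingale decomposition of the time average. This section alone uses the strong law for martingale differences \cite[Section~VII.9]{Feller}: if each $\vd(t)$ has conditional mean zero given $\vd(0),\dots,\vd(t-1)$, and $\sup_t\Exp\|\vd(t)\|_2^2<\infty$, then $\overline{\vd}(t)\to\zero$ almost surely.

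\begin{proposition}[Inputs with finite variance]\label{prop:unbounded}
Let $\vx(0)$ and $\veta(t)$ take values in $\real^{\V}$, with $\Exp\|\veta(0)\|_2^2<\infty$. Under Assumptions~\ref{ass:noise} and~\ref{ass:P}, the three conclusions of Theorem~\ref{thm:x} hold on $\real^{\V}$.
\end{proposition}
\begin{proof}
Let $\mPhi(t)=\mL\mP(0)\cdots\mL\mP(t-1)$, with $\mPhi(0)=\mI$, so that
\[
g_t(\vz)=\mPhi(t)\vz+\sum_{k=0}^{t-1}\mPhi(k)(\mI-\mL)\veta(k).
\]
The entries of $\mPhi(t)$ lie in $[0,1]$, and Proposition~\ref{prop:meet} with zero input gives $\mPhi(t)\one\to\zero$ almost surely. Hence $\mPhi(t)$ and its mean $\mM^t$ tend to zero, and $\sum_k\mM^k=(\mI-\mM)^{-1}$. By independence,
\[
\Exp\Big[\sum_{k\ge0}\mPhi(k)(\mI-\mL)|\veta(k)|\Big]=(\mI-\mM)^{-1}(\mI-\mL)\Exp|\veta(0)|,
\]
which is finite. Thus, almost surely, $g_t(\vz)$ converges for all $\vz$ to a common limit $\vx_\infty$, whose mean is $\vx^\star$. Items~1 and~3 follow from \eqref{eq:reverse} and \eqref{eq:invariant} as before.

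For item~2, we condition on $\vx(0)$ and so take it to be deterministic. By convexity of the square,
\[
\Exp[x_v(t+1)^2]\le\lambda_v\sum_w\overline{P}_{vw}\Exp[x_w(t)^2]+(1-\lambda_v)\Exp[\eta_v(0)^2].
\]
By induction, no $\Exp[x_v(t)^2]$ exceeds $\max_w\max\{x_w(0)^2,\Exp[\eta_w(0)^2]\}$. It follows that $\sum_{t\ge1}\|\vx(t)\|_2^2/t^2$ has finite mean, so $\vx(t)/t\to\zero$ almost surely. It also follows that the martingale differences $\vd(t)=\vx(t+1)-\mM\vx(t)-(\mI-\mL)\veta^0$ have bounded second moments. Averaging their definition gives
\[
(\mI-\mM)\big(\overline{\vx}(t)-\vx^\star\big)=\overline{\vd}(t)-\frac{\vx(t)-\vx(0)}{t}\longrightarrow\zero\qquad\text{almost surely},
\]
and Lemma~\ref{lem:mean} concludes the proof.
\end{proof}

\begin{remark}[A weaker form of freshness]
In the cube, item~2 of Theorem~\ref{thm:y} remains true if Assumption~\ref{ass:Y} is replaced by the requirement that $\vy(t)$ have conditional mean $\vx(t)$ given $\vx(0),\dots,\vx(t)$ and the earlier choices. Indeed, the vectors $\vy(t)-\vx(t)$ are then bounded martingale differences, so $\overline{\vy}(t)-\overline{\vx}(t)\to\zero$ almost surely.
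\end{remark}

\section{Concluding remarks}\label{sec:conclusions}
For inputs in the unit interval, we have derived the two ergodicity theorems of \cite{source} from monotonicity, one nonsingular linear system and the classical strong law. The argument never uses that $\mP(t)$ takes only two values. It therefore applies unchanged to i.i.d.\ row-stochastic matrices whose mean satisfies Assumption~\ref{ass:P}, for instance when each agent decides separately whether to consult her neighbors. Feedback policies are not covered, since they may destroy both the monotonicity of the updates and the independence of the blocks. Identifying policies that retain these two properties is a natural direction for further work.

\end{document}
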